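# The Cost of Learning Range Restricted Horn Expressions with Unrestricted Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider exact learning, with equivalence and membership queries, of range restricted Horn expressions whose antecedents may contain arbitrary equations. Khardon's treatment of range restricted expressions admits an equation only if all its variables are *legal ancestors*. We show that his result for learning from interpretations fails without this condition, and determine by how much.

The cost of a learner is the total size of its queries. Hypotheses are sets of clauses, and arities are bounded by a constant that is at least two. Suppose that each target clause has at most $k$ variables, of which at most $j$ are not legal ancestors. When examples are finite interpretations, the optimal cost is a function of $k$ times a polynomial of degree $2^{\Theta(j)}$ in the other parameters. With one binary function symbol and two constants, the cost can be doubly exponential in $k$ while the signature, the target and the counter examples are singly exponential. When examples are clauses, the whole class is learnable at a cost polynomial in $k^k$ and the other parameters. No complexity assumptions are used.

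## 1 Introduction

We ask how far the learnability of range restricted Horn expressions, in the query model of Angluin [Ang88], extends to clauses with equality. Propositional Horn expressions are efficiently learnable both from interpretations [AFP92] and from entailment [FP93]. Khardon lifted these results to function free expressions [Kha99], and then to range restricted expressions with function symbols [Kha98]. For bounded arity, the total size of his queries is a function of $k$, the number of terms in a clause, times a polynomial of fixed degree in the other parameters. Arias and Khardon [AK02] later enlarged the class and improved the bounds for learning from entailment.

The reduction in [Kha98] works with partially defined functions. It makes them total by sending every undefined value to a single new object. The same paper introduces clauses with equations, subject to two conditions. The variables of the consequent must be legal ancestors, which roughly means that they name subterms of predicate atoms in the antecedent. The variables of the equations must be legal ancestors too. The first condition is range restriction. The second excludes clauses such as

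$$p(x)\wedge p(y)\wedge (f(x,u)=f(y,v))\ \rightarrow\ p'(x,y).$$

Here the completion makes the equation true whenever both sides are undefined. One might expect a better completion, or a different algorithm, to remove the second condition.

We show that this is impossible for learners whose hypotheses are sets of clauses, Horn or not. Suppose that a clause may have $j$ variables that are not legal ancestors, and that a binary function symbol is available. Then the total query size needed to learn from finite interpretations is a polynomial of degree $2^{\Omega(j)}$, whatever factor depending on $k$ is allowed (Theorem 4.2). A second construction gives a bound doubly exponential in $k$ when all other parameters are singly exponential (Theorem 4.3).

For bounded arity, we give an algorithm attaining degree $2^{O(j)}$ (Theorem 5.5). We also show that, for learning from entailment, the second condition can be dropped with no growth in the degree (Theorem 6.1). Equations therefore separate the two models, which behave alike in [Kha98].

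The closest lower bounds we know for first order Horn expressions come from the VC dimension, and are polynomial for bounded arity [Kha99, AK06a]. Stronger bounds are known for membership queries alone and for particular algorithms [AK06b], and for description logics with existential consequents [KLOW18]. Our adversary follows the method of approximate fingerprints and certificates [Ang90, HPRW96].

On the algebraic side, Hobby [Hob16], extending work with Braitt and Silberger [BHS14], proved that an equation between terms that do not unify has no solution in some finite algebra. Our completion is a quantitative form of this fact over a given partial interpretation. Our lower bounds use equations of which a few can be made unsolvable in a small algebra, but many only in a very large one.

## 2 Preliminaries

### 2.1 First Order Horn Expressions

A signature $\mathcal S=(P,F)$ consists of predicates and function symbols, and we put $N=|P|+|F|$. Symbols of either kind may have arity 0. All arities are at most a constant $r\ge1$, on which asymptotic notation and the degrees of polynomials may depend. Clauses are universally quantified, and an expression is a finite set of clauses.

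A definite clause is in *equational form* if its consequent is an atom $p(\bar x)$ and its antecedent is a set of atoms $p(\bar x)$ and equations $z=f(\bar x)$. Here $z$ and $\bar x$ are variables. A clause with nested terms, and with equations $t=t'$ in its antecedent, is put in this form by naming each distinct term with a variable and identifying the names of $t$ and $t'$.

**Definition 2.1 (legal variables, after [Kha98])** *The legal ancestors, or legal variables, of a clause form the least set that contains the variables of the predicate atoms in the antecedent, and that contains $\bar x$ whenever it contains $z$ and $z=f(\bar x)$ is in the antecedent.*

**Definition 2.2 ($\mathcal H_j$, $\mathcal H_*$)** *The class $\mathcal H_*$ consists of the expressions in equational form in which all variables of each consequent are legal. The subclass $\mathcal H_j$ requires in addition that each clause has at most $j$ variables that are not legal.*

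Thus $\mathcal H_0$ is the class $\mathcal H(\mathcal S,=)$ of [Kha98], and it contains the equational forms of all range restricted expressions. The clause displayed in the introduction is in $\mathcal H_3$.

### 2.2 Examples

An *algebra* is a finite nonempty set of objects with a total function for each symbol in $F$. An *interpretation* also specifies the predicates. Equality is identity. Implication between expressions always refers to interpretations.

A *partial interpretation* $J$ is defined in the same way, except that its functions may be partial. An equation $z=f(\bar x)$ holds under an assignment if the entry for $\bar x$ is defined and its value is the object assigned to $z$. This defines $J\models C$ for clauses in equational form. Partial interpretations occur only inside our algorithms and are never used as examples.

Let $diag(J)$ be the conjunction of the true atoms and defined entries of $J$, with objects read as variables. An object is *legal* if it is a legal variable of this antecedent. A predicate atom is *legal* if all its arguments are. We use three immediate facts:

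- If $a$ is a legal atom, then $diag(J)\rightarrow a$ is in $\mathcal H_*$.
- Making legal atoms true does not change the set of legal objects.
- An assignment satisfying the antecedent of a clause sends legal variables to legal objects.

### 2.3 The Learning Model

The target $T$ has at most $m$ clauses, each with at most $k\ge1$ variables in equational form. The learner knows $\mathcal S$, $j$ and $k$.

In learning from interpretations, a membership query asks whether $I\models T$. An equivalence query presents a hypothesis $H$. It is either accepted or answered with an interpretation satisfying exactly one of $H$ and $T$. The final hypothesis counts as a query. Learning from entailment is defined in Section 6.

The *cost* is the total length of the queries. As usual, a bound on the cost must hold throughout the run, and may depend on the largest number $n$ of objects in a counter example received so far.

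The lower bounds use only that a query has positive length, at least its number of objects or clauses. They apply to *clausal learners*, whose hypotheses are arbitrary sets of clauses with equality over $\mathcal S$. This includes the flattened hypotheses of [Kha98]. A clausal learner may be randomised and has unlimited computing time.

**Definition 2.3 (forcing)** *A set of targets forces cost $s$ with $n_0$ objects if, for every clausal learner, there are a target in the set and correct oracles for it such that the following holds with probability at least $1/2$. The learner does not identify the target within cost $s$, and every counter example it receives within that cost has at most $n_0$ objects.*

## 3 An Adversary for Interpretations

A *switch* is a finite set of equations between terms. It is *on* in an algebra if one of its equations has a solution there, and *off* otherwise.

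Let $q$ be an odd prime, and let $\Lambda$ be the set of the $q^3$ polynomials of degree at most two over $\mathbb F_q$. Suppose that we have a switch $E_\lambda$ for each $\lambda\in\Lambda$, a nonempty family $\mathcal Z$ of subsets of $\Lambda$, and positive integers $s,d,n_0$, with the following properties.

- **(S1)** In every algebra with at most $s$ objects, fewer than $d$ switches are off.
- **(S2)** Each $Z\in\mathcal Z$ has $|Z|<d$, and all switches indexed by $Z$ are off in some algebra $A_Z$ with at most $n_0$ objects.
- **(S3)** A set $U\subseteq\Lambda$ with $|U|\le 2q^2$ includes fewer than $|\mathcal Z|/s$ members of $\mathcal Z$.
- **(S4)** $s\varepsilon\le 1/2$, where $\varepsilon=d\,e^{-q/(2d)}$.

This section derives a lower bound from these properties. The next section constructs the switches.

**The Blocks:** For $a,b\in\mathbb F_q$, call $\{\lambda:\lambda(a)=b\}$ a *block*. There are $q^2$ blocks, and each $\lambda$ lies in $q$ of them. This is the superimposed code of Kautz and Singleton [KS64], and the next lemma is its standard property.

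**Lemma 3.1** *If $\lambda\in W\subseteq\Lambda$ and $|W|\le q/2$, then $B\cap W=\{\lambda\}$ for some block $B$.*

**Proof:** Each other member of $W$ agrees with $\lambda$ at no more than two points. Since $2(|W|-1)<q$, at some point $a$ none of them agrees with $\lambda$. Take the block of $(a,\lambda(a))$. ■

**The Targets:** The predicates are $p_\lambda$, for $\lambda\in\Lambda$, and $goal$, all of arity 0. The expression $T_0$ has a clause

$$e\ \wedge\bigwedge_{\mu\in B\setminus\{\lambda\}}p_\mu\ \rightarrow\ p_\lambda$$

for each block $B$, each $\lambda\in B$ and each equation $e\in E_\lambda$. For a colouring $\sigma:\Lambda\to\{1,\dots,d\}$, the target $T_\sigma$ consists of $T_0$ and the clauses

$$\bigwedge_{\sigma(\lambda)=i}p_\lambda\ \rightarrow\ goal\qquad(i=1,\dots,d).$$

The consequents have no variables, so the equational form of $T_\sigma$ is in $\mathcal H_*$.

An interpretation $I$ is given by an algebra, the truth value of $goal$, and the set $W=\{\lambda: p_\lambda\text{ is false}\}$. From the form of the clauses:

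1. $I\models T_0$ if and only if $E_\lambda$ is off whenever $B\cap W=\{\lambda\}$ for some block $B$.
2. $I\models T_\sigma$ if and only if $I\models T_0$ and either $goal$ is true or every colour occurs in $W$.

**The Answers:** We choose $\sigma$ uniformly at random, but answer queries without looking at it. Call $I$ *accepted* if $I\models T_0$ and either $goal$ is true or $|W|>q/2$.

**Lemma 3.2** *An accepted interpretation satisfies $T_\sigma$ with probability at least $1-\varepsilon$. An interpretation that has at most $s$ objects and is not accepted satisfies no $T_\sigma$.*

**Proof:** A set with more than $q/2$ elements misses some colour with probability at most $d(1-1/d)^{q/2}\le\varepsilon$. This proves the first part.

For the second part we may assume that $I\models T_0$. Then $goal$ is false and $|W|\le q/2$. By Lemma 3.1 and (1), every switch indexed by $W$ is off. Hence $|W|<d$ by (S1), and $W$ misses a colour. ■

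For $Z\in\mathcal Z$, let $I_Z$ have algebra $A_Z$, with $W=Z$ and $goal$ false. Since $|Z|<d$, it satisfies no $T_\sigma$. The next lemma shows that a short hypothesis cannot exclude all the $I_Z$ without excluding too much. Its proof runs the peeling process used to decode erasures [LMSS01].

**Lemma 3.3** *Let $H$ be a set of at most $s$ clauses that is false in every $I_Z$. Then $H$ is false in some accepted interpretation with at most $n_0$ objects.*

**Proof:** Some clause $C$ of $H$ is false in $I_Z$ for all $Z$ in a subfamily $\mathcal Z'$ with at least $|\mathcal Z|/s$ members. Let $U$ be the union of $\mathcal Z'$. By (S3), $|U|>2q^2$.

Fix $Z_0\in\mathcal Z'$ and start with $W=U$. As long as some block meets $W$ in a single element that is outside $Z_0$, remove this element from $W$. A block used in this way is disjoint from $W$ afterwards, so at most $q^2$ elements are removed. At the end, $Z_0\subseteq W\subseteq U$ and $|W|>q^2$.

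Let $I$ have algebra $A_{Z_0}$, this set $W$, and $goal$ false. If $B\cap W=\{\lambda\}$, then $\lambda\in Z_0$ and so $E_\lambda$ is off. Thus $I\models T_0$, and $I$ is accepted.

Take an assignment falsifying $C$ in $I_{Z_0}$. The equational literals of $C$, and any literal on $goal$, remain false in $I$. If $p_\lambda$ is a literal of $C$, then $\lambda\in Z_0\subseteq W$, so this literal is false in $I$. If $\neg p_\lambda$ is a literal of $C$, then $\lambda$ lies in no member of $\mathcal Z'$. Hence $\lambda\notin W$, and this literal is false too. Therefore $I\not\models C$. ■

**Lemma 3.4** *Under (S1)–(S4), the targets $T_\sigma$ force cost $s$ with $n_0$ objects.*

**Proof:** Run the learner for as long as its cost is at most $s$. Answer a membership query positively exactly when the interpretation is accepted. Answer an equivalence query with some $I_Z$ satisfying the hypothesis, if there is one, and otherwise with the interpretation from Lemma 3.3.

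At most $s$ answers are given, and they are independent of $\sigma$. By Lemma 3.2, each is wrong for $T_\sigma$ with probability at most $\varepsilon$. By (S4), all are correct with probability at least $1/2$. By averaging, this holds for some fixed $\sigma$, over the random choices of the learner alone. The oracles for this $T_\sigma$ give the above answer whenever it is correct, and any correct answer otherwise. ■

## 4 Constructing the Switches

Let $f$ be a binary function symbol. For a constant $c$ and a word $w$ over $\{1,2\}$, we define a term $t_w[c]$ with $c$ at position $w$. For the empty word it is $c$, and

$$t_{1w}[c]=f(t_w[c],y),\qquad t_{2w}[c]=f(y,t_w[c]),$$

where $y$ is a new variable each time. Let $e_w(c,c')$ be the equation $t_w[c]=t_w[c']$, with disjoint variables on the two sides. If $|w|=h$, its equational form has at most $4h+1$ variables.

**Lemma 4.1** *Let $K$ be a nonempty set of constants and let $\Omega\subseteq\{1,2\}^h$. Suppose that $e_w(c,c')$ has no solution in an algebra $A$, for all $w\in\Omega$ and all distinct $c,c'\in K$. Then $A$ has at least $|K|^{|\Omega|}$ objects.*

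**Proof:** Consider the complete binary terms of depth $h$ whose leaves at positions in $\Omega$ are chosen freely from $K$, and whose other leaves are one fixed constant. There are $|K|^{|\Omega|}$ such terms. Any two have different constants $c,c'$ at some $w\in\Omega$, and so are instances of $t_w[c]$ and $t_w[c']$. If their values in $A$ were equal, $e_w(c,c')$ would have a solution. ■

In the other direction, a few of these equations can be made unsolvable by letting $f$ carry a label from a leaf up to the root. Operations that move a coordinate along a path are used for this purpose in [BHS14].

**Theorem 4.2** *Fix $h\ge1$. For infinitely many $N$ there is a signature of $N$ symbols, consisting of predicates of arity 0, constants and one binary function symbol, with the following property. The targets in $\mathcal H_{4h+1}$ with at most $N^3$ clauses and at most $4h+1$ variables per clause force cost*

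$$N^{2^{h-2}}$$

*with $(2^h+1)^{2^{h+1}}$ objects, a number independent of $N$.*

**Proof:** Let $L=2^h$, and let $q$ be a prime that is sufficiently large in terms of $h$. Take a constant $c_\lambda$ for each $\lambda\in\Lambda$, and put

$$E_\lambda=\{e_w(c_\lambda,c_\mu):\ \mu\ne\lambda,\ w\in\{1,2\}^h\}.$$

Let $d=\lfloor q^{4/5}\rfloor$ and $s=d^L-1$. Let $\mathcal Z$ consist of all $L$-element subsets of $\Lambda$.

For (S1), suppose that $d$ switches are off. Lemma 4.1, applied to their constants and to $\Omega=\{1,2\}^h$, gives at least $d^L$ objects.

For (S2), we have $L<d$. Give $c_\lambda$ the *label* $\lambda$ if $\lambda\in Z$, and the label $*$ otherwise. The objects of $A_Z$ are the maps from words over $\{1,2\}$ of length at most $h$ to $Z\cup\{*\}$. There are at most $(L+1)^{2L}$ of them. A constant sends every word to its label. The object $f(a,b)$ sends the empty word to $*$, sends $1w$ to $a(w)$, and sends $2w$ to $b(w)$. By induction on $w$, the value of $t_w[c]$ sends $w$ to the label of $c$, under every assignment. If $\lambda\in Z$, no other constant shares the label of $c_\lambda$, so $E_\lambda$ is off.

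For (S3), the fraction of $\mathcal Z$ included in $U$ is at most $(2/q)^L\le d^{-L}<1/s$.

For (S4), we have $s\varepsilon\le q^{L+1}\exp(-q^{1/5}/2)$, which tends to 0.

Lemma 3.4 now applies. We have $N=2q^3+2$, so $s\ge N^{L/4}$ for large $q$. Each target has at most $Lq^7+d\le N^3$ clauses. ■

There are only $N^{O(h)}$ equations of this size, up to renaming variables. For large $h$, the cost therefore far exceeds that of listing them all. The next theorem fixes the function symbols and lets $k$ grow.

**Theorem 4.3** *Let $F$ consist of a binary symbol $f$ and constants $0,1$. For every $\ell\ge1$ there is a set of targets in $\mathcal H_*$, over $F$ and $2^{O(\ell)}$ predicates of arity 0, with $2^{O(\ell)}$ clauses and $O(\ell)$ variables per clause, that forces cost*

$$2^{2^\ell}-1$$

*with $2^{O(\ell)}$ objects.*

**Proof:** Let $\gamma=2^\ell$, $s=2^\gamma-1$, $d=\gamma^2$ and $h=9\ell+9$. Choose a prime $q$ with $4\gamma^3\le q\le8\gamma^3$. Since $q^3\le2^h$, we can give each $\lambda\in\Lambda$ its own word $w_\lambda\in\{1,2\}^h$. Partition $\Lambda$ into groups $\Lambda_0,\dots,\Lambda_{\gamma-1}$, each with at least $4q^2$ elements. Let $\mathcal Z$ consist of the sets with exactly one element from each group.

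For $0\le i<\gamma$ with binary digits $b_1\cdots b_\ell$, define the terms

$$a_i=f(\cdots f(f(0,b_1),b_2)\cdots,b_\ell),\qquad f_i(x,y)=f(f(x,y),a_i).$$

For $\lambda\in\Lambda_i$, the switch $E_\lambda$ is the single equation $e_{w_\lambda}(0,1)$, built with $f_i$ in place of $f$. Its equational form has at most $6h+\ell+2$ variables. Each target has at most $q^4+d$ clauses.

For (S1), if $\gamma^2$ switches are off, then $\gamma$ of them belong to one group $\Lambda_i$. Lemma 4.1, applied to the operation $f_i$ and to $K=\{0,1\}$, gives at least $2^\gamma$ objects.

For (S3), the set $U$ contains at most half of each group. It therefore includes at most a fraction $2^{-\gamma}<1/s$ of $\mathcal Z$.

For (S4), we have $s\varepsilon\le2^\gamma\gamma^2e^{-2\gamma}<1/2$.

It remains to prove (S2). Let $Z\in\mathcal Z$, so that $|Z|=\gamma<d$. A *register* is a vector of bits indexed by $0,\dots,h$. For each $i$, write the word of the element of $Z\cap\Lambda_i$ as $c_hc_{h-1}\cdots c_1$. Define an operation $\varphi_i(u^1,u^2)$ on registers as follows: bit 0 of the result is 0, and for $v\ge1$ its bit $v$ is bit $v-1$ of $u^{c_v}$.

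An object of $A_Z$ is a tuple $(\tau,u,u^1,u^2)$, consisting of a *tag* $\tau\in\mathbb Z_\gamma$, a *main register* $u$, and two further registers. There are $\gamma2^{3h+3}=2^{O(\ell)}$ objects. The constant $b$ has tag $b$, and all bits of its registers equal $b$. Put

$$f\big((\tau,u,u^1,u^2),\ (\tau',u',\cdot,\cdot)\big)=\big(2\tau+\tau',\ \varphi_{\tau'}(u^1,u^2),\ u,\ u'\big).$$

Then $a_i$ has tag $i$. Hence the main register of $f_i(x,y)$ is $\varphi_i$ applied to the main registers of $x$ and $y$. By induction on $v$, the term $t_{c_v\cdots c_1}[b]$ built with $f_i$ has $b$ as bit $v$ of its main register, under every assignment. The two sides of each switch indexed by $Z$ thus differ in bit $h$, so these switches are off. Lemma 3.4 completes the proof. ■

Predicates of arity 0 are only a convenience. One can apply every predicate to one extra variable $x$, and add a new atom $dom(x)$ to every antecedent. In counter examples, $dom$ then holds everywhere, and each other predicate holds everywhere or nowhere. Lemma 3.2 is applied separately to each object in $dom$. This requires $s^2\varepsilon\le1/2$, which holds in both constructions for large $q$ and $\ell$.

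## 5 Learning from Interpretations

We now prove the matching upper bound. As in [Kha98], we learn an expression about partial interpretations, and complete these before making membership queries. Both the expression and the completion have to change.

**The Reducts:** A *reduct* of a clause is obtained in two stages. First, substitute variables of the clause for its variables, merging repeated literals. Then, any number of times, delete an equation $z=f(\bar x)$ such that $z$ has no other occurrence in the clause. Let $T^\flat$ be the set of all reducts of clauses of $T$.

**Lemma 5.1** *If $T\in\mathcal H_*$, then $T^\flat\in\mathcal H_*$. It has at most $m(2k)^k$ clauses and is true in the same interpretations as $T$.*

**Proof:** Substitution sends legal variables to legal variables. The left side of a deleted equation is not legal, so deletion does not change the legal variables. A reduct is determined by the clause, the substitution, and the set of left sides that are deleted. This gives the count.

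We have $T\subseteq T^\flat$, and a clause implies its substitution instances. Since functions are total, an assignment that falsifies a clause after a deletion extends to one that also satisfies the deleted equation. Hence $T\models T^\flat$. ■

**The Completion:** Let $J$ be a partial interpretation with domain $D$. First extend its functions freely. Whenever $f(\bar a)$ is not defined in $J$, its value is a new tree with root label $f$ and children $\bar a$. An object of $D$ is regarded as a leaf labelled by itself. Repeating this gives a possibly infinite set of finite trees, on which the functions are total.

Positions in a tree are words over $\{1,\dots,r\}$. For a nonempty word $w$, let $len_w(a)$ be the length of the longest prefix of $www\cdots$ that is a position of $a$. If $a$ has an $i$th child $a_i$, then

$$len_{iu}(a)=1+len_{ui}(a_i),\tag{$\dagger$}$$

and otherwise $len_{iu}(a)=0$.

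The *profile* of $a$ consists of its root label and the residues of $len_w(a)$ modulo $j+1$, for $1\le|w|\le j$. Write $a\sim_e a'$ if the two trees have the same positions of length at most $e$, and their subtrees at each such position have the same profile.

Let $comp_j(J)$ be the quotient by $\sim_j$, with exactly the predicate atoms of $J$ true. Put $\rho=1+r+\dots+r^j$.

**Lemma 5.2** *The quotient $comp_j(J)$ is a well defined interpretation with at most*

$$\big((|D|+N+1)(j+1)^\rho\big)^\rho$$

*objects. Each object of $D$ forms a class by itself, and the entries with value in $D$ are exactly the defined entries of $J$.*

**Proof:** An object of $D$ is the only tree with its root label, so it forms a class by itself.

Suppose that $a_i\sim_j a_i'$ for all $i$. If one of $f(\bar a)$ and $f(\bar a')$ is defined in $J$, then $\bar a=\bar a'$. Otherwise both are trees with root $f$. Their roots have the same profile by ($\dagger$), and they agree at the other positions of length at most $j$ by assumption. Thus $\sim_j$ is a congruence.

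The claim about entries holds before taking the quotient. It still holds afterwards, because the objects of $D$ are not merged with anything.

Finally, a class is determined by giving a profile, or "absent", for each of $\rho$ positions. There are at most $(|D|+N)(j+1)^\rho$ profiles. ■

**Lemma 5.3** *Let $T\in\mathcal H_j$, and let $J$ be a partial interpretation. The following are equivalent.*

1. *$J\models T^\flat$.*
2. *$comp_j(J)\models T$.*
3. *Every legal atom $a$ of $J$ such that $T\models diag(J)\rightarrow a$ is true in $J$.*

**Proof:** The identity assignment satisfies $diag(J)$ in $comp_j(J)$, which has the same true predicate atoms as $J$. Hence (2) implies (3).

If an assignment falsifies a reduct in $J$, then the image $a$ of the consequent is legal and false in $J$. The reduct, and hence $T$, implies $diag(J)\rightarrow a$. So (3) implies (1).

To see that (1) implies (2), let $\theta$ falsify a clause $C$ of $T$ in $comp_j(J)$. We find a reduct of $C$ that is false in $J$.

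Let $Y$ be the set of variables that $\theta$ sends outside $D$. Predicates hold only on $D$. By Lemma 5.2, an equation whose left side is sent into $D$ has all its variables sent into $D$. It follows that $Y$ contains no legal variable, so $|Y|\le j$. It also follows that variables of $Y$ occur only in equations whose left side is in $Y$. If $Y$ is empty, then $C$ itself is false in $J$.

Otherwise, choose a tree $a_x$ in the class $\theta(x)$ for every variable $x$. The relations $\sim_0,\dots,\sim_j$ induce $j+1$ partitions of $Y$, each refining the one before. Since $|Y|\le j$, there is an $e<j$ such that $\sim_e$ and $\sim_{e+1}$ induce the same partition.

Identify variables $x,x'$ of $C$ whenever $a_x\sim_e a_{x'}$. No variable of $Y$ is identified with one outside $Y$. Variables outside $Y$ are identified only if $\theta$ gives them the same value. The resulting clause has two properties.

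First, each variable from $Y$ is the left side of at most one equation. Indeed, let $z=f(\bar x)$ and $z'=f'(\bar x')$ be equations of $C$, where $z,z'\in Y$ are identified. Then

$$f(a_{x_1},a_{x_2},\dots)\ \sim_{e+1}\ a_z\ \sim_{e+1}\ a_{z'}\ \sim_{e+1}\ f'(a_{x'_1},a_{x'_2},\dots).$$

These trees are outside $D$. Hence $f=f'$ and $a_{x_i}\sim_e a_{x'_i}$ for all $i$, so the two equations have been merged.

Second, the equations with left side from $Y$ have no cycle. Otherwise there are variables $z_0,z_1,\dots,z_v=z_0$ from $Y$, with $1\le v\le j$, such that each $z_b$ is argument number $i_b$ in the equation for $z_{b-1}$. Put $w=i_1\cdots i_v$. Identified variables have trees with the same profile, so we can apply ($\dagger$) modulo $j+1$ around the cycle. This gives

$$len_w(a_{z_0})\equiv v+len_w(a_{z_0})\pmod{j+1},$$

which is impossible.

By these two properties, the equations with left side from $Y$ can be deleted one at a time. At each step we choose one whose left side is not an argument of a remaining equation. The result is a reduct with no variable from $Y$, and $\theta$ falsifies it in $J$. ■

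**The Learner:** We use the theorem of Angluin, Frazier and Pillaging-free propositional learning in the following exact form, proved by Angluin, Frazier and Pitt [AFP92]. A propositional Horn formula can be identified, in time polynomial in its numbers of variables and clauses, from membership queries and equivalence queries with Horn hypotheses.

The idea of lifting their algorithm to first order expressions is from [Kha99]. We give a version that serves both learning models, based on two procedures.

- *Test*$(J)$ decides whether $J\models T^\flat$.
- *Compare*$(H)$, for $H\in\mathcal H_*$, either confirms that $H$ is equivalent to $T$, or returns a partial interpretation with at most $\max(n,k)$ objects that satisfies exactly one of $H$ and $T^\flat$.

**Lemma 5.4** *Any $T\in\mathcal H_*$ can be identified with a number of calls to Test and Compare that is polynomial in $N,m,n$ and $k^k$. Each tested $J$ has at most $\max(n,k)$ objects. Each hypothesis has size polynomial in the same parameters, and at most $k$ variables per clause.*

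**Proof:** Fix a set $X$ of $k$ variables. Regard the atoms $p(\bar x)$, $z=f(\bar x)$ and $x=x'$ over $X$ as propositional variables. There are at most $(N+1)k^{r+1}$ of them. The *type* of an assignment of $X$ in a partial interpretation is the set of these atoms that it satisfies.

Let $Eq$ be the propositional Horn formula stating that $x=x$, that an occurrence of a variable in an atom can be replaced by an equal variable, and that $z=f(\bar x)$ and $z'=f(\bar x)$ imply $z=z'$. Every type satisfies $Eq$. Conversely, merging equal variables shows that each model $\alpha$ of $Eq$ is the type of an assignment onto a partial interpretation $J_\alpha$.

Let $\Phi$ consist of $Eq$ and all instances over $X$ of clauses of $T^\flat$. Its size is polynomial in $N,m$ and $k^k$. If $J\models T^\flat$, then all types in $J$ satisfy $\Phi$. If $J\not\models T^\flat$, then the type of any assignment onto $J$ falsifies $\Phi$.

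We run the algorithm of [AFP92] with target $\Phi$. A membership query $\alpha$ is answered negatively if $\alpha\not\models Eq$, and by *Test*$(J_\alpha)$ otherwise.

Given a propositional hypothesis $\Psi$, we construct $H$ as follows. Consider a clause $\alpha_0\rightarrow a$ of $\Psi$, where $a$ may be the constant false. Let $\alpha$ be the least model of $Eq$ containing $\alpha_0$.

- If $a\in\alpha$, every type satisfies the clause, and we omit it.
- Otherwise, if $a$ is a legal predicate atom of $J_\alpha$, we put $diag(J_\alpha)\rightarrow a$ in $H$.
- Otherwise, make all legal atoms of $J_\alpha$ true. The result satisfies every expression in $\mathcal H_*$, and $a$ is still false in it. Its type satisfies $\Phi$ and falsifies $\Psi$, so we return this type as a counter example at once.

If the third case does not occur, then a partial interpretation satisfies $H$ exactly when all its types satisfy $\Psi$. We call *Compare*$(H)$, and stop if it confirms equivalence. Otherwise let $J$ be its answer.

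If $J\models T^\flat$ and $J\not\models H$, then some type in $J$ satisfies $\Phi$ and falsifies $\Psi$. We return it.

If $J\models H$ and $J\not\models T^\flat$, we pass once over the objects of $J$. We delete an object, with the atoms and entries mentioning it, whenever the remainder is nonempty and *Test* shows that it still falsifies $T^\flat$. A falsifying assignment uses at most $k$ objects, and remains falsifying when deleted objects are restored. Hence at most $k$ objects survive. The type of an assignment onto them satisfies $\Psi$ and falsifies $\Phi$. We return it.

All answers are correct for $\Phi$, so the bounds follow from [AFP92]. ■

**Theorem 5.5** *For arity at most a constant $r$, the class $\mathcal H_j$ is learnable from interpretations with hypotheses in $\mathcal H_*$. The number of queries is polynomial in $N,m,n$ and $k^k$, and the cost is at most*

$$k^{O(k)}\,(N+m+n+k)^{2^{O(j+1)}}.$$

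**Proof:** By Lemma 5.3, *Test*$(J)$ is a membership query on $comp_j(J)$. By Lemma 5.1, *Compare* is an equivalence query. An interpretation with $M$ objects has length polynomial in $N$ and $M^r$. The bound follows from Lemmas 5.2 and 5.4, since $\rho=2^{O(j+1)}$. ■

Since we may take $j\le k$, the cost is always at most $(N+m+n)^{2^{O(k)}}$. The doubly exponential bound of Theorem 4.3 is therefore tight, up to the constant in the upper exponent. The same holds for the degree.

**Corollary 5.6** *Fix $r\ge2$. Let $\delta(j)$ be the infimum of the numbers $\delta$ such that, for some function $g$, a clausal learner learns $\mathcal H_j$ from interpretations, over all signatures of arity at most $r$, at cost $g(k)(N+m+n)^\delta$. Then $\delta(j)=2^{\Theta(j)}$ as $j\to\infty$.*

**Proof:** The upper bound is Theorem 5.5. For $j\ge5$, apply Theorem 4.2 with $h=\lfloor(j-1)/4\rfloor$. There $k$ and $n$ stay bounded as $N$ grows, and $m\le N^3$. Hence $3\delta(j)\ge2^{h-2}$. ■

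## 6 Learning from Entailment

Examples are now clauses of $\mathcal H_*$. A membership query asks whether $T\models C$. A counter example is a clause implied by exactly one of $T$ and the hypothesis, and $n$ bounds its number of variables. We follow the reduction in [Kha98, Section 5]. The large completion is now needed only in the proof, and is never presented to an oracle.

A clause $C$ of $\mathcal H_*$ determines a partial interpretation $J_C$. Take its variables as objects, adding one if there are none. Repeatedly identify $z$ and $z'$ if both $z=f(\bar x)$ and $z'=f(\bar x)$ occur. Then read the true atoms and defined entries from the antecedent. The consequent becomes a legal atom $a_C$, and $C$ is equivalent to $diag(J_C)\rightarrow a_C$.

**Theorem 6.1** *For bounded arity, the class $\mathcal H_*$ is learnable from entailment, with examples and hypotheses in $\mathcal H_*$, at a cost polynomial in $N,m,n$ and $k^k$.*

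**Proof:** We implement the two procedures of Lemma 5.4. Since $T\in\mathcal H_k$, Lemma 5.3 applies. By its part (3), *Test*$(J)$ takes one membership query for each legal atom of $J$.

For *Compare*$(H)$, first ask whether $T$ implies each clause of $H$. Suppose that $T\not\models C$ for one of them. Obtain $J$ from $J_C$ by adding every legal atom $a$ such that $T\models diag(J_C)\rightarrow a$. These atoms are found by membership queries. Under $T$, anything that follows from $diag(J)$ already follows from $diag(J_C)$. Thus $J$ satisfies part (3) of Lemma 5.3, and $J\models T^\flat$. Since $a_C$ is false in $J$, we have $J\not\models H$. We return $J$.

Otherwise $T\models H$, and we make an equivalence query. If it is not accepted, we receive a clause $C$ with $T\models C$ and $H\not\models C$. Obtain $J$ from $J_C$ by forward chaining: while some assignment falsifies a clause of $H$, make its consequent true. This adds no objects, so it ends with $J\models H$.

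Every true atom $a$ of $J$ satisfies $H\models diag(J_C)\rightarrow a$. Therefore $a_C$ is false in $J$. Then $comp_k(J)$ falsifies $C$, and hence $T$. By Lemma 5.3, $J\not\models T^\flat$. We return $J$.

Each call makes polynomially many queries, each of polynomial length. ■

## 7 Decidability

One motivation for range restriction in [Kha98] is that implication is decidable, so that the learned expression can be used for reasoning. This property survives the extension.

**Theorem 7.1** *Implication is decidable for $\mathcal H_*$, and is unchanged if infinite interpretations are admitted.*

**Proof:** To decide whether $T\models C$, where $T\in\mathcal H_j$, close $J_C$ under forward chaining with $T^\flat$, and call the result $J$. If $a_C$ is true in $J$, then $T\models C$. This holds for infinite interpretations too, since the proof of Lemma 5.1 does not use finiteness. Otherwise, by Lemma 5.3, $comp_j(J)$ is a finite model of $T$ that falsifies $C$. ■

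The small counter models of [Kha98] do not survive. There, a failure of $T\models C$ is witnessed with at most one object more than the number of terms in $C$. Now let $T$ consist of the clauses $e_w(c,c')\rightarrow goal$, for all $w\in\{1,2\}^h$ and all distinct $c,c'$ in a nonempty set $K$ of constants. The label algebra of Theorem 4.2, with a different label for each constant, shows that $T\not\models goal$. By Lemma 4.1, every witness has at least $|K|^{2^h}$ objects.

## 8 Discussion

The legal ancestor condition on equations is not needed for decidability or for learning from entailment. For clausal learners working with finite interpretations it is essential. Once a binary function symbol is present, the degree of the optimal cost grows exponentially with the number of variables that violate it.

The obstacle is the size of the queries, since by Theorem 5.5 their number can be kept small. An informative membership query must turn off many switches at once, and the total functions that do so need a large domain. A hypothesis that avoids the adversary of Section 3 must have many clauses. The bounds say nothing about hypotheses that are not sets of clauses, or about membership queries that describe large algebras succinctly.

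Two questions remain. For $r=2$, our proofs place $\delta(j)$ between $\Omega(2^{j/4})$ and $O(2^j)$, and we do not know the correct base. When all function symbols are at most unary, the completion needs only $j+1$ positions and gives degree $O(j)$. We do not know whether the degree can then be made independent of $j$.
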